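\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Wc}{W_{\mathrm{c}}}
\newcommand{\tauW}{\tau_W}
\newcommand{\T}{^{\top}}

\title{Identification of Spillovers on Networks:\\ A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

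\begin{abstract}
An outbreak in one county may raise next week's cases in the counties around it. How well one week of data can measure this spillover depends on the network. Papamichalis, Ruane and Papamichalis proved that only the complete graph always gives zero information, and that an unstructured field gives, on average, an explicit graph functional up to a bounded error. Their proof treats the two claims separately, and the second needs a truncation, a chi-squared tail bound and two Gaussian moment calculations. We derive both from one inequality: the expected information is a squared distance from the complete graph, up to a factor between $(N-1)/(N+1)$ and $1$. The inequality follows from rotating two coordinates through $45^\circ$. It yields the whole theorem with all its constants, and the same calculation gives the expected information exactly. We also give a short proof of the same authors' theorem on forecasts of counts, and determine a two-step threshold that they bracket.
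\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an outcome is recorded repeatedly at each of the $N$ nodes of a network with weight matrix $W=(w_{ij})$. In the network state-space model (NSSM) of \citet{ppr}, hereafter PRP, the outcomes obey
\begin{equation}\label{eq:intro}
y_{i,t}=\beta_{0,t}+\beta_{1,t}\sum_j w_{ij}y_{j,t-1}+\beta_{2,t}y_{i,t-1}+\varepsilon_{i,t},
\end{equation}
and the three coefficients follow a random walk. Since the spillover $\beta_{1,t}$ keeps moving, what matters is the information about it in a single period. The main theorem of PRP, their Theorem~1, describes that information in terms of the graph.

The difficult part of the theorem is a lower bound on the expected information. Removing the own-lag regressor subtracts a ratio whose denominator is random. PRP restrict to an event on which the denominator is large and bound the probability of its complement by an inequality of \citet{laurent}. They control the discarded contribution by Cauchy--Schwarz, and then compute the second moments of two Gaussian quadratic forms. A separate argument characterises the complete graph. All of these steps can be dropped.

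\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Identification from one inequality} (Theorem~\ref{thm:ident}, Proposition~\ref{prop:key}). Subtracting the complete graph from $W$ does not change the information, and after centring it leaves a matrix of trace zero. For such a matrix the mean of the troublesome ratio involves a single unknown constant, which symmetry determines. The resulting inequality gives both the lower bound and the characterisation of the complete graph. The exact expected information is a by-product (Corollary~\ref{cor:exact}), and it lowers the uniform error bound from $26$ to the best possible value $2$.

\item \emph{Predictive moments from one Poisson identity} (Theorem~\ref{thm:poisson}). The other long proof in PRP is that of their Theorem~3, on the existence of forecast means for counts. We derive its log-scale parts from two elementary consequences of the identity $\E[Yf(Y)]=\lambda\E f(Y+1)$ for $Y\sim\Pois(\lambda)$. Two numerical restrictions disappear, and the bracket for the scalar two-step threshold closes.
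\end{enumerate}
The two arguments are independent. The proof of the main theorem consists of Lemma~\ref{lem:sym} and Sections~\ref{app:key}--\ref{app:ident}, and uses no result of PRP.

\paragraph{Related work.} With constant coefficients, \eqref{eq:intro} is the network autoregression of \citet{zhu}. Four strands of earlier work bear on the proofs.

\emph{Identification on networks}: the failure of identification under complete interaction goes back to \citet{manski}, and is analysed further by \citet{bramoulle} and \citet{martellosio}. In the static linear-in-means model, \citet{hayes} and \citet{wang} relate estimation rates to the Frobenius norm of the weight matrix. The finite-$N$ statement treated here is due to PRP, and theirs is the only earlier proof of it known to us. Its routine parts, namely (i), (iv), the easy direction of (ii) and the upper bound in (iii), are proved below essentially as they prove them.

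\emph{Ratios of quadratic forms}: Lemma~\ref{lem:sym} is a classical moment formula. It is equivalent to the variance formula for the statistics of \citet{durbin} and \citet{moran}; see \citet{cliff}. Corollary~\ref{cor:exact} could therefore also be deduced from the variance of Moran's index. That route uses the independence of a ratio from its denominator together with the moments of Gaussian quadratic forms. The $45^\circ$ rotation, a folklore device for integrating over spheres, needs neither. We claim no novelty for the formula or the device. The contribution is to reduce both substantial parts of the theorem to them.

\emph{Poisson moments}: the identity behind Lemma~\ref{lem:pois} is the one used by \citet{chen}, and bounds of this type are well known. \citet{ahle} gives sharp ones for raw moments.

\emph{Count autoregression}: the $\log(1+y)$ feedback comes from \citet{fokianos}. The idea that cubic growth in the coefficients overcomes a Gaussian tail is PRP's, and our proofs of Theorem~\ref{thm:poisson}(a)--(b) are condensed versions of theirs.

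\paragraph{Outline.} The models are set out in Section~\ref{sec:model} and the results in Section~\ref{sec:theory}. Section~\ref{sec:disc} discusses scope, and Appendix~\ref{app:proofs} contains every proof.

\section{Network state-space models}\label{sec:model}

\subsection{Notation}
Let $\one\in\R^N$ have all entries one, and put $M_1=I-\one\one\T/N$. We write $M_Z$ for the orthogonal projector whose kernel is the column space of $Z$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The matrix $W$ is always nonnegative, with $W\one=\one$ and zero diagonal. The standard example is $W=D^{-1}A$, where $A$ is a $0$--$1$ adjacency matrix and the diagonal matrix $D$ holds the out-degrees $n_i\ge1$. Define
\[
\Wc=\frac{\one\one\T-I}{N-1},\qquad \tauW=\tr(W\T M_1W)=\|M_1W\|_F^2 .
\]
Thus $\Wc$ is the weight matrix of the complete graph.

\subsection{The Gaussian NSSM}
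With $\theta_t=(\beta_{0,t},\beta_{1,t},\beta_{2,t})\T$ and $X_t=[\one,Wy_{t-1},y_{t-1}]$, the model is
\[
y_t=X_t\theta_t+\varepsilon_t,\qquad \theta_t=\theta_{t-1}+u_t,\qquad
\varepsilon_t\sim\calN(0,\sigma^2I),\quad u_t\sim\calN(0,Q).
\]
Here $\sigma>0$ and $Q\succeq0$. The noises, the innovations, $y_0$ and the Gaussian initial state $\theta_0$ are independent. We put $\calF_t=\sigma(y_0,\dots,y_t)$.

\subsection{The Poisson NSSM}
For counts the state equation is unchanged. Given the coefficient path and $\calF_{t-1}$, the $y_{i,t}$ are independent $\Pois(\lambda_{i,t})$ variables, where
\begin{equation}\label{eq:pois}
\log\lambda_{i,t}=\beta_{0,t}+\beta_{1,t}\big(Wg(y_{t-1})\big)_i+\beta_{2,t}\,g(y_{i,t-1}).
\end{equation}
The function $g$ acts entrywise. It is $g(y)=y$ on the \emph{raw scale} and $g(y)=\log(1+y)$ on the \emph{log scale}.

\section{Theory}\label{sec:theory}

\subsection{Cross-sectional identification and distance from the complete graph}

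When the lagged field is $x\in\R^N$, the profile information for the spillover is
\[
\calI(\beta_1;x)=\sigma^{-2}\|M_ZWx\|^2,\qquad Z=[\one,x].
\]
Write $\bar x=\one\T x/N$ and $\tilde x=M_1x$. The following is Theorem~1 of PRP in full.

\begin{theorem}[Identification of the spillover]\label{thm:ident}
Let $N\ge3$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textup{(Roughness.)} All $x\in\R^N$ satisfy
\[
\calI(\beta_1;x)=\sigma^{-2}\|M_Z(I-W)x\|^2\le\sigma^{-2}\|(I-W)x\|^2 ,
\]
and all $x\notin\mathrm{span}(\one)$ satisfy
\[
\calI(\beta_1;x)=\sigma^{-2}\Big\{\|M_1Wx\|^2-\frac{(\tilde x\T Wx)^2}{\|\tilde x\|^2}\Big\}.
\]
\item \textup{(Reflection.)} The function $\calI(\beta_1;\cdot)$ vanishes identically exactly when $W=\Wc$. For this matrix $\Wc x=(N\bar x\one-x)/(N-1)$, so no cross-section separates $\beta_1$ from $(\beta_0,\beta_2)$.
\item \textup{(Expected information.)} In the Gaussian NSSM let $t\ge2$ and $\mu_{t-1}=X_{t-1}\theta_{t-1}$. Then
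\[
\E[\calI(\beta_1;y_{t-1})\mid\calF_{t-2},\theta_{t-1}]\le\tauW+\sigma^{-2}\|M_1W\mu_{t-1}\|^2 .
\]
When $\mu_{t-1}\in\mathrm{span}(\one)$, the same expectation is at least $\tauW-c_N$, where
\begin{align*}
c_N&=\tauW\Big(\frac2{N-1}+\sqrt3\,e^{-(N-1)/32}\Big)+\frac{2N}{N-1}\\
&\le4+\frac4{N-1}+\sqrt3\,Ne^{-(N-1)/32}.
\end{align*}
The last expression is at most $26$ and tends to $4$. If $\tauW/N\to r$ along a sequence of graphs, then $c_N\to2+2r\in[2,4]$. This limit is $2$ for complete graphs and $2+2/d$ for $d$-regular graphs.
\item \textup{(Scaling.)} One has $\tauW=\sum_{i,j}w_{ij}^2-N^{-1}\|W\T\one\|^2$. If $W=D^{-1}A$, then $\tauW\le\sum_{i,j}w_{ij}^2=\sum_in_i^{-1}$, which is at most $1/c$ when every $n_i$ exceeds $cN>0$. An undirected $d$-regular graph has $\tauW=N/d-1$, and $\tau_{\Wc}=1/(N-1)$.
\end{enumerate}
\end{theorem}

The converse in (ii) and the lower bound in (iii) both follow at once from the next statement.

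\begin{proposition}[Information as a distance]\label{prop:key}
Let $N\ge3$ and $B=M_1(W-\Wc)$. Then $\|B\|_F^2=\tauW-1/(N-1)$. If $x\sim\calN(\mu,\sigma^2I)$ with $\mu\in\mathrm{span}(\one)$, then
\begin{equation}\label{eq:key}
\frac{N-1}{N+1}\,\|B\|_F^2\;\le\;\E\,\calI(\beta_1;x)\;\le\;\|B\|_F^2 .
\end{equation}
\end{proposition}

Its proof evaluates the expectation exactly, which is more than Theorem~\ref{thm:ident} requires.

\begin{corollary}[Exact expected information]\label{cor:exact}
In the setting of Proposition~\ref{prop:key},
\[
\E\,\calI(\beta_1;x)=\tauW-\frac{\tauW+\tr(W^2)}{N+1}.
\]
The subtracted term is less than $\min\{2,c_N/2\}$, and no constant smaller than $2$ bounds it for all networks.
\end{corollary}

\begin{remark}[Dense graphs]
Since $c_N>2$, the bound $\tauW-c_N$ is negative whenever $\tauW\le2$, for instance on regular graphs of degree at least $N/3$. It therefore cannot imply part (ii). The error in \eqref{eq:key} is relative, so that inequality stays informative arbitrarily close to $\Wc$. This is why one argument can serve both parts.
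\end{remark}

\begin{remark}[Heavy tails]
The proofs use only that the noise is almost surely nonzero, has covariance $\sigma^2I$, and has an orthogonally invariant law. All the bounds on $\E\,\calI(\beta_1;x)$ thus hold, for example, under multivariate $t$ noise with three degrees of freedom, which has no fourth moment.
\end{remark}

\subsection{Predictive moments for counts}

Fix a forecast origin $t$ and a node $i$, and write $\E_t=\E[\,\cdot\mid\calF_t]$ and $\ell_t=\log(1+y_t)$. The next result is Theorem~3 of PRP, strengthened in parts (d) and (f).

\begin{theorem}[Existence of forecast means]\label{thm:poisson}
In the Poisson NSSM suppose that $w_{ij}>0$ exactly when $w_{ji}>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textup{(Raw scale, constant coefficients.)} Let $\theta_{t+k}=(\beta_0,\beta_1,\beta_2)\T$ for $k\ge1$, and put $(s_{ij})=\beta_1W+\beta_2I$. Then $\E_ty_{i,t+1}=\lambda_{i,t+1}$ and
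\begin{equation}\label{eq:two}
\E_ty_{i,t+2}=\exp\Big\{\beta_0+\sum_j\lambda_{j,t+1}(e^{s_{ij}}-1)\Big\}.
\end{equation}
If $\beta_1>0$ or $\beta_2>0$, then $\E_ty_{i,t+h}=\infty$ for all $h\ge3$. Otherwise $\E_ty_{i,t+h}\le e^{\beta_0}$ for all $h\ge1$.
\item \textup{(Raw scale, random walk.)} If $Q\succ0$, then $\E_ty_{i,t+2}=\infty$ whatever the conditional law of $\theta_{t+1}$. If that law is Gaussian, then $\E_ty_{i,t+1}<\infty$.
\item \textup{(Log scale, fixed path.)} Along a deterministic coefficient path,
\begin{equation}\label{eq:growth}
\lambda_{i,t+k}\le e^{|\beta_{0,t+k}|}(1+\|y_{t+k-1}\|_\infty)^{|\beta_{1,t+k}|+|\beta_{2,t+k}|},
\end{equation}
and $\E_t(1+y_{i,t+h})^p<\infty$ for all $p\ge1$ and $h\ge1$.
\item \textup{(Log scale, two steps.)} Let $\theta_{t+1}\mid\calF_t\sim\calN(m,P)$. Put $\bar q=\lambda_{\max}(Q)$, $c_t=\sqrt3(1+\|\ell_t\|_\infty)$ and $\kappa=\sqrt3c_t+2\bar qc_t^2$. If $2\kappa\lambda_{\max}(P)<1$, then $\E_ty_{i,t+2}<\infty$.
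\item \textup{(Log scale, longer horizons.)} Let $\theta_{t+1}\mid\calF_t\sim\calN(m,P)$ with $P\succ0$, and let $Q\succeq0$. If $\gamma_i=\ell_{t,i}+(W\ell_t)_i>0$, then $\E_ty_{i,t+h}=\infty$ for all $h\ge3$.
\item \textup{(Log scale, scalar threshold.)} Let $\beta_0=\beta_1=0$, let $\beta_2\sim\calN(0,s^2)$ be drawn once and held fixed, and let $L_0=\ell_{t,i}>0$. Then $\E_ty_{i,t+2}<\infty$ if and only if $2s^2L_0<1$.
\end{enumerate}
\end{theorem}

PRP state (d) under the further assumption $\bar q\le3/8$, and with $\kappa_t=\max\{6,\kappa\}$ in place of $\kappa$. In the setting of (f) they place the critical value of $s^2$ in the interval $[1/(2\kappa_t),1/(2L_0)]$. Part (f) replaces this bracket by its upper endpoint, which is also the threshold they report for negative-binomial counts.

\section{Discussion}\label{sec:disc}

The exponential term in $c_N$ is the price of the truncation and has no counterpart in the exact answer. Once the complete graph is subtracted, non-identification and the size of the information are two readings of the same inequality \eqref{eq:key}.

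\paragraph{Limitations.} As in PRP, the lower bound on the information assumes a spatially constant conditional mean. We do not revisit their filtering theorem, whose proof is already short linear algebra. They prove the log-scale parts of their Theorem~3 in a supplement that we have not seen. For those parts the comparison is limited to their appendix, where one lemma bounds Poisson moments through Stirling numbers and another splits a Poisson sum at a threshold. Lemma~\ref{lem:pois} takes the place of both. Finally, the two-step condition is shown to be exact only in the scalar case (f).

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemmas}

Each theorem needs one lemma.

\begin{lemma}[Symmetry]\label{lem:sym}
Let $z\in\R^n$, $n\ge2$, be almost surely nonzero, with an orthogonally invariant law and $\E zz\T=I$. If $S$ is symmetric and $\tr S=0$, then
\[
\E\,\frac{(z\T Sz)^2}{\|z\|^2}=\frac{2}{n+2}\,\|S\|_F^2 .
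\]
\end{lemma}
\begin{proof}
Put $a=\E[z_1^4/\|z\|^2]$ and $b=\E[z_1^2z_2^2/\|z\|^2]$. The coordinates are exchangeable, so $a+(n-1)b=\E z_1^2=1$. Rotating the first two coordinates through $45^\circ$ turns $2z_1z_2$ into $z_1^2-z_2^2$ and preserves $\|z\|$, so $4b=2a-2b$. Hence $a-b=2b=2/(n+2)$. By invariance we may take $S$ diagonal, with entries $\nu_j$ summing to zero. The expectation is then
\[
a\sum_j\nu_j^2+b\sum_{j\ne k}\nu_j\nu_k=(a-b)\sum_j\nu_j^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Poisson bounds]\label{lem:pois}
If $Y\sim\Pois(\lambda)$ with $\lambda>0$, and $p\ge1$, then
\[
\E\log(1+Y)\ge\log\lambda,\qquad \E(1+Y)^p\le(\lambda+p)^p .
\]
\end{lemma}
\begin{proof}
Shifting the index of summation gives $\E[Yf(Y)]=\lambda\E f(1+Y)$ for $f\ge0$. In particular $\lambda\E(1+Y)^{-1}=\Prob(Y\ge1)\le1$, and the first bound follows by Jensen's inequality. Also $\E Y^p=\lambda\E(1+Y)^{p-1}$, while $(1+Y)^p\le Y^p+p(1+Y)^{p-1}$ by convexity. So the finite number $K=\E(1+Y)^p$ satisfies $K\le(\lambda+p)\E(1+Y)^{p-1}\le(\lambda+p)K^{1-1/p}$, which is the second bound.
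\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:key}

Put $n=N-1$. If $\tilde x\ne0$, then $\one$ and $\tilde x$ form an orthogonal basis of the column space of $Z$, so
\begin{equation}\label{eq:pyth}
\|M_Zv\|^2=\|M_1v\|^2-\frac{(\tilde x\T v)^2}{\|\tilde x\|^2}\qquad(v\in\R^N).
\end{equation}
The matrix $W-\Wc$ has zero diagonal and zero row sums. Hence $B\one=0$ and $\tr B=\tr\{(W-\Wc)M_1\}=\tr(W-\Wc)=0$. As $\one\T B=0$ too, we may regard $B$ as an operator on the $n$-dimensional space $\one^\perp$, with the same trace and Frobenius norm. From $M_1W=B-M_1/n$ and $\tr B=0$ we get $\tauW=\|B\|_F^2+1/n$.

The vector $\Wc x=(N\bar x\one-x)/n$ lies in the column space of $Z$, so $M_ZWx=M_ZBx=M_ZB\tilde x$. Now $z=\tilde x/\sigma$ is standard Gaussian on $\one^\perp$. With $S=(B+B\T)/2$, equation \eqref{eq:pyth} and Lemma~\ref{lem:sym} give
\begin{equation}\label{eq:exact}
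\E\,\calI(\beta_1;x)=\E\Big[\|Bz\|^2-\frac{(z\T Sz)^2}{\|z\|^2}\Big]=\|B\|_F^2-\frac2{N+1}\|S\|_F^2 .
\end{equation}
Since $\|S\|_F\le\|B\|_F$, this proves \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

\emph{(i)} The first display holds because $M_Zx=0$ and $M_Z$ is a contraction. The second is \eqref{eq:pyth} with $v=Wx$.

\emph{(ii)} We have seen that $M_Z\Wc x=0$ for all $x$. Conversely, if the information vanishes identically, then $B=0$ by \eqref{eq:key}. Each column of $W-\Wc$ is then constant, and its diagonal entry is zero. So $W=\Wc$.

\emph{(iii)} Given $(\calF_{t-2},\theta_{t-1})$, the field $x=y_{t-1}$ has law $\calN(\mu_{t-1},\sigma^2I)$. Therefore
\[
\sigma^2\,\E\,\calI(\beta_1;x)\le\E\|M_1Wx\|^2=\|M_1W\mu_{t-1}\|^2+\sigma^2\tauW .
\]
If $\mu_{t-1}\in\mathrm{span}(\one)$, then \eqref{eq:key} gives
\[
\E\,\calI(\beta_1;x)\ge\frac{(N-1)\tauW-1}{N+1}=\tauW-\frac{2\tauW+1}{N+1}\ge\tauW-c_N .
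\]
The envelope for $c_N$ and the limits follow from its definition and $0\le\tauW\le\|W\|_F^2\le N$, with (iv) for the two examples. For the constant $26$, note that $\sqrt3Ne^{-(N-1)/32}$ is largest at $N=32$, where it is below $21.1$. The envelope is thus below $4.8+21.1$ for $N\ge6$, and below $6+5\sqrt3$ for $3\le N\le5$.

\emph{(iv)} Substitute $M_1=I-\one\one\T/N$ in the definition of $\tauW$. Row $i$ of $D^{-1}A$ has $n_i$ nonzero entries, each equal to $1/n_i$, which gives the sum and its bounds. On an undirected $d$-regular graph $W\T\one=\one$, and the complete graph is the case $d=N-1$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

Again put $n=N-1$. We have $M_1WM_1=M_1W$ and $\tr(M_1W^k)=\tr(W^k)-1$. Squaring $B=M_1W+M_1/n$ therefore gives $\tr(B^2)=\tr(W^2)-N/n$. Inserting $2\|S\|_F^2=\|B\|_F^2+\tr(B^2)$ in \eqref{eq:exact} yields
\[
\E\,\calI(\beta_1;x)=\frac{N\|B\|_F^2-\tr(B^2)}{N+1}=\frac{N\tauW-\tr(W^2)}{N+1},
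\]
which is the stated formula. Since $\tr(W^2)\le N$, the subtracted term is at most $(\tauW+N)/(N+1)$, which is less than both $2$ and $c_N/2$. For a perfect matching it equals $(2N-1)/(N+1)$, which tends to $2$. \qed

\subsection{Proof of Theorem~\ref{thm:poisson}}

All probabilities are conditional on $\calF_t$. For (a) and (b), let $E_k$ be the event that at time $t+1$ node $i$ records $k$ and all other nodes record zero. For any fixed value of $\theta_{t+1}$, its probability is $\exp\{-O(k\log k)\}$ as $k\to\infty$.

\emph{(a)} The first two formulas come from the Poisson mean and moment generating function. If $\beta_1,\beta_2\le0$, every intensity is at most $e^{\beta_0}$. Otherwise apply \eqref{eq:two} at origin $t+1$. On $E_k$ it reads
\[
\E_{t+1}y_{i,t+3}=\exp\Big\{\beta_0+\sum_je^{\beta_0+ks_{ji}}(e^{s_{ij}}-1)\Big\}.
\]
Since $s_{ij}$ and $s_{ji}$ have the same sign, every summand is at least $-e^{\beta_0}$. Some $s_{ij}$ is positive, and that summand grows exponentially in $k$. Multiplying by $\Prob(E_k)$ and letting $k\to\infty$ gives $\E_ty_{i,t+3}=\infty$. This holds from every initial field, so the tower property covers $h>3$.

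\emph{(b)} Fix $\theta_{t+1}$. On $E_k$ the regressors of node $i$ at time $t+2$ are $v=(1,0,k)\T$. Integrating out $u_{t+2}$ gives the conditional mean
\[
\exp\{v\T\theta_{t+1}+\tfrac12v\T Qv\}\ge\exp\{\tfrac12\lambda_{\min}(Q)k^2-O(k)\}.
\]
Its product with the probability of $E_k$ diverges, so the two-step mean is infinite for every value of $\theta_{t+1}$. When $\theta_{t+1}$ is Gaussian, $\lambda_{i,t+1}$ is lognormal and has a finite mean.

\emph{(c)} Inequality \eqref{eq:growth} follows from \eqref{eq:pois} because $W$ is stochastic. If $y_{t+k-1}$ has all moments, then so does $\lambda_{t+k}$ by \eqref{eq:growth}, and so does $y_{t+k}$ by Lemma~\ref{lem:pois}. The claim follows by induction on $k$.

\emph{(d)} Condition on $\theta=\theta_{t+1}$ and $u=u_{t+2}$. Every regressor vector at time $t+1$ has norm at most $c_t$, so $Y=\sum_jy_{j,t+1}$ is Poisson with mean at most $Ne^{c_t\|\theta\|}$. With $p=1+\sqrt3(\|\theta\|+\|u\|)$, inequality \eqref{eq:growth} gives $\lambda_{i,t+2}\le e^p(1+Y)^p$. By Lemma~\ref{lem:pois}, for each $\eta>0$ there is a constant $C_\eta$ such that
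\begin{align*}
\log\E_t[y_{i,t+2}\mid\theta,u]&\le pc_t\|\theta\|+p+p\log(N+p)\\
&\le(\kappa+\eta)\|\theta\|^2+\Big(\frac3{8\bar q}+\eta\Big)\|u\|^2+C_\eta .
\end{align*}
The second line uses $\sqrt3c_t\|\theta\|\|u\|\le2\bar qc_t^2\|\theta\|^2+3\|u\|^2/(8\bar q)$ and absorbs the terms of subquadratic growth. If $\bar q=0$, then $u=0$ and the terms in $u$ are omitted. A Gaussian vector $\xi$ with covariance $\Sigma$ has $\E e^{\alpha\|\xi\|^2}<\infty$ when $2\alpha\lambda_{\max}(\Sigma)<1$, as one sees by diagonalising $\Sigma$. For small $\eta$ this applies to both of the independent vectors $\theta$ and $u$.

\emph{(e)} For $b\ge1$ let $G_b$ be the event that $\theta_{t+1}\in[b+1,b+2]^3$ and $\sum_{k=2}^h\|u_{t+k}\|\le1$. The second condition is independent of the first, and its probability is positive and free of $b$. Since $P\succ0$, it follows that $\Prob(G_b)\ge e^{-Cb^2}$ for some $C$ not depending on $b$. On $G_b$ all coefficients at times $t+1,\dots,t+h$ are at least $b$. Let $\E'$ denote expectation given such a path. By Lemma~\ref{lem:pois} and \eqref{eq:pois}, entrywise,
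\[
\E'\ell_{t+k}\ge\E'\log\lambda_{t+k}\ge b(I+W)\,\E'\ell_{t+k-1}\qquad(1\le k\le h).
\]
Thus $\E'\log\lambda_{i,t+h}\ge b^h\{(I+W)^h\ell_t\}_i\ge b^h\gamma_i$. Jensen's inequality now gives $\E_ty_{i,t+h}\ge\exp(\gamma_ib^h-Cb^2)$. For $h\ge3$, let $b\to\infty$.

\emph{(f)} Given $\beta_2=b$, the two-step mean is $F(b)=\E(1+Y)^b$ with $Y\sim\Pois(e^{bL_0})$. For $b\le1$ we have $F(b)\le1+e^{L_0}$. For $b\ge1$, Jensen's inequality and Lemma~\ref{lem:pois} give
\[
e^{b^2L_0}\le F(b)\le(e^{bL_0}+b)^b\le e^{b^2L_0}(1+b)^b .
\]
Hence $\int F(b)e^{-b^2/(2s^2)}\,db$ is finite if and only if $L_0<1/(2s^2)$. \qed

\end{document}
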